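# An elementary proof of the Fan–Yao theorem on conditional variance estimation, with its hypotheses completed

Claude

*Autonomous unpublished manuscript*

## Summary

A conditional variance function is commonly estimated by local linear smoothing of squared residuals. The main theorem of Fan & Yao (1998) gives the bias and limiting distribution of this estimator for stationary, absolutely regular data. We give a short, self-contained proof. One integration by parts separates the errors from the estimated regression function, after which only variances of ordinary averages are needed. Under the original conditions alone, we obtain a linear expansion with the stated bias and a remainder of smaller order, in probability, than the sum of the squared bandwidths. For the normal limit we also assume Lindeberg's condition and a mixed moment bound that the original proof uses without listing it. Two examples show that the theorem is false if either is omitted.

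*Some key words*: Absolutely regular; Conditional variance; Integration by parts; Lindeberg condition; Local linear regression; Squared residuals.

## 1. Introduction

The volatility of a time series is measured about a conditional mean that is seldom known. It is therefore important to understand how much an estimated mean disturbs an estimated variance.

Consider a strictly stationary sequence $\{(X_i,Y_i)\}$, with generic member $(X,Y)$, and write

$$Y_i=m(X_i)+e_i,\qquad e_i=\sigma(X_i)\varepsilon_i, \tag{1·1}$$

where $m(z)=E(Y\mid X=z)$ and $\sigma^2(z)=\operatorname{var}(Y\mid X=z)$. The errors are centred given $X_i$ only, and need not be martingale differences. The choice $X_i=Y_{i-1}$ gives a nonlinear autoregression.

Estimation of $\sigma^2(\cdot)$ from squared residuals was studied for independent data by Hall & Carroll (1989) and Ruppert et al. (1997). For dependent data, Theorem 1 of Fan & Yao (1998) asserts that the local linear version is asymptotically normal, with the leading bias and variance that it would have if $m(\cdot)$ were known. The difficulty is that the same errors enter both the residuals and the estimator of $m(\cdot)$. Fan & Yao deal with this by expanding that estimator uniformly and bounding the resulting degenerate $U$-statistics.

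In this paper we do not expand the regression estimator at all. We show that its error has a small derivative in mean square, and that the $e_i$ are nearly orthogonal to every function with a small derivative, however it depends on the data. The only limit theorem quoted in the proof is the Lindeberg–Feller theorem for independent variables.

The argument also shows that the printed hypotheses are incomplete. They suffice for the comparison with the case of known $m(\cdot)$, and we prove that comparison with no further assumption. They do not suffice for the normal limit, even when $m(\cdot)$ is known. We add two conditions. The first is weaker than a bound used in the original proof; given the first, the second is necessary and sufficient for the stated limit of the leading stochastic term.

Section 2 states the results, § 3 relates the proof to earlier work, and § 4 gives the counterexamples. The conditions are listed in Appendix 1, and the whole proof of the theorem is in Appendix 2. Appendix 3 proves a supplement on nonrandom centring.

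## 2. Main results

### 2·1. *The estimator*

Let $K$ and $W$ be kernels and $h_1$ and $h_2$ bandwidths. The regression estimator $\hat m(t)$ is the intercept $b_0$ in the minimiser of

$$\sum_{i=1}^n\{Y_i-b_0-b_1(X_i-t)\}^2K\Big(\frac{X_i-t}{h_2}\Big).$$

With $\hat r_i=\{Y_i-\hat m(X_i)\}^2$, the variance estimator $\hat\sigma^2(x)$ at a fixed point $x$ is the intercept in the minimiser of

$$\sum_{i=1}^n\{\hat r_i-b_0-b_1(X_i-x)\}^2W(v_i),\qquad v_i=\frac{X_i-x}{h_1}.$$

Using $e_i^2$ instead of $\hat r_i$ gives the benchmark $\hat\sigma_b^2(x)$. All the fits that enter these estimators are unique with probability tending to one, as the proof shows; otherwise they may be defined arbitrarily.

The idea of the proof is as follows. Put $g=\hat m-m$ and write $\hat\sigma^2(x)=\sum w_i\hat r_i$. Then

$$\hat\sigma^2(x)-\hat\sigma_b^2(x)=-2\sum w_ie_ig(X_i)+\sum w_ig^2(X_i). \tag{2·1}$$

If $x_0$ is the left endpoint of the smoothing window $J$, the first sum is exactly

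$$g(x_0)\sum w_ie_i+\int_J\dot g(t)\Big\{\sum w_ie_i1(X_i\ge t)\Big\}\,dt, \tag{2·2}$$

where a dot denotes differentiation. The Cauchy–Schwarz inequality separates the two factors in the integral, so their dependence never has to be examined.

### 2·2. *Asymptotic normality*

Let $p(\cdot)$ be the density of $X$, and put

$$\sigma_W^2=\int t^2W(t)\,dt,\qquad \lambda^2(x)=E\{(\varepsilon^2-1)^2\mid X=x\},$$

$$\xi_i=W(v_i)\{e_i^2-\sigma^2(X_i)\},\qquad Z_n=\frac{1}{p(x)(nh_1)^{1/2}}\sum_{i=1}^n\xi_i .$$

Conditions 1–5 of Appendix 1 are those of Fan & Yao (1998). Condition 6 is the mixed moment bound and Condition 7 is Lindeberg's condition.

**Theorem 1.** (i) *Under Conditions* 1–5,

$$(nh_1)^{1/2}\{\hat\sigma^2(x)-\sigma^2(x)-\theta_n\}=Z_n, \tag{2·3}$$

*where*

$$\theta_n=\tfrac12h_1^2\sigma_W^2\ddot\sigma^2(x)+o_p(h_1^2+h_2^2). \tag{2·4}$$

(ii) *Under Conditions* 1–6, *the variable in* (2·3) *converges in distribution to* $N(0,\tau^2)$, *with*

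$$\tau^2=p^{-1}(x)\sigma^4(x)\lambda^2(x)\int W^2(t)\,dt,$$

*if and only if Condition* 7 *holds.*

No relation between $h_1$ and $h_2$ is imposed.

*Remark* 1. Fan & Yao print the remainder in (2·4) as $o(h_1^2+h_2^2)$. Statements (a), (c) and (d) of their proof give it in probability, as here. When $nh_1(h_1^4+h_2^4)$ is bounded, as it is for bandwidths of the optimal order $n^{-1/5}$, the remainder can be deleted without changing the limit. Other bandwidths are considered in § 2·4.

### 2·3. *Efficiency*

The proof also bounds the cost of estimating $m(\cdot)$. Define

$$\rho_k=n^{-1/2}h_k^{-3/4}\quad(k=1,2),\qquad d_n=(1+h_1/h_2)(h_2^2+\rho_2).$$

Condition 5 says that $n^{-1/2}=O(h_k^2)$, and hence

$$\rho_k=o(h_k),\qquad d_n=o(h_1+h_2). \tag{2·5}$$

**Corollary 1.** *Under Conditions* 1–5,

$$\hat\sigma^2(x)-\hat\sigma_b^2(x)=O_p(d_n^2+d_n\rho_1)=o_p(h_1^2+h_2^2).$$

When both bandwidths are of order $n^{-1/5}$, the difference is $O_p(n^{-7/10})$. This is within the order $o(n^{-3/5})$ indicated in Remark 1 of Fan & Yao (1998).

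### 2·4. *Nonrandom centring*

The next result goes beyond what the original proof establishes, and is not used in proving Theorem 1.

**Proposition 1.** *Assume Conditions* 1–7. *Assume also either that* $h_2^8=o(h_1)$, *or that Condition* 6 *holds for* $W(v_i)e_i$ *as well as for* $\xi_i$. *Then the normal limit in Theorem* 1 *holds with* $\theta_n$ *replaced by a nonrandom sequence*

$$\bar\theta_n=\tfrac12h_1^2\sigma_W^2\ddot\sigma^2(x)+o(h_1^2+h_2^2).$$

The first alternative includes the whole range $h_2=O(h_1)$ in which Fan & Yao (1998, § 2·3) claim efficiency.

## 3. Other proofs

### 3·1. *Expansions and U-statistics*

Our four-term decomposition (A2·8) is that of Fan & Yao (1998), written with the exact local linear weights. To bound its terms they use a uniform expansion from a technical report of Yao and Tong, a moment bound for degenerate $U$-statistics from a report of Hjellvik, Yao and Tjøstheim, Hoeffding's decomposition, and a central limit theorem for mixing sequences. None of these is needed below. Our argument also covers the quadratic term and the case $\delta=0$ of Condition 2, whose proofs they omit.

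Two more direct routes do not give the theorem. Conditioning on the design, as in Ruppert et al. (1997), is unavailable in an autoregression, where the design determines all but one of the responses. Uniform rates such as those of Hansen (2008) bound the first sum in (2·1) only by the order of $\sup_J|g|$, which is not negligible when the bandwidths are comparable. Related theorems for modified estimators are given by Ziegelmann (2002), Chen, Cheng & Peng (2009) and Xu & Phillips (2011).

### 3·2. *Empirical processes*

Using the smoothness of an estimated function to remove its dependence on the sample is an established idea. Andrews (1991) treats empirical processes indexed by smooth functions, for dependent data, through series expansions and without chaining. Radulović & Wegkamp (2018) use integration by parts to pass from indicators to functions of bounded variation. The inner sum in (2·2) is a local form of the marked empirical process of Koul & Stute (1999).

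Our contribution is to apply this idea on the shrinking window, to the exact local linear estimator. A mean square norm of the derivative makes pointwise variance bounds sufficient, and requires only a Lipschitz kernel.

### 3·3. *Central limit theorems*

The covariance inequality (A2·1) is a form of Lemma 1 of Yoshihara (1976). The telescoping in the proof of Theorem 1(ii) belongs to the dependent Lindeberg method; see Rio (1995), Neumann & Paparoditis (2008) and, for characteristic functions, Bardet et al. (2008). Both steps are proved below. We compare $Z_n$ with a sum of independent copies of its own summands, which gives necessity along with sufficiency and needs no blocking or truncation.

## 4. Examples

In both examples $x=0$, $X\sim N(0,1)$, $m\equiv0$, $\sigma\equiv1$ and $h_1=h_2=n^{-1/5}$, with any kernels allowed by Condition 3. Conditions 1–5 hold with $\delta=0$, and $\tau^2>0$. By Theorem 1(i), for any centring of the form (2·4), random or not, the left side of (2·3) is $Z_n+o_p(1)$.

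*Example* 1. Condition 6 cannot be omitted. Let $X_k^*$ and $Y_k^*$ be standard normal and let $B_k$ equal 0 or 1 with equal probabilities, all independently. Put

$$(X_i,Y_i)=(X^*_{i+B_i},Y^*_{i+B_i}).$$

This sequence is stationary and 1-dependent, and Condition 7 holds by Remark 2 in Appendix 1.

The $k$th starred pair occurs $\nu_k\le2$ times in the sample, where $\nu_k=1-B_k+B_{k-1}$ for $2\le k\le n$. Thus $n^{-1}\sum\nu_k^2\to3/2$ almost surely. Given $\{B_k\}$, the variable $Z_n$ is a sum of independent centred terms, one for each starred pair. Their variances sum to $3\tau^2/2+o(1)$ and their third absolute moments sum to $O\{(nh_1)^{-1/2}\}$. By Lyapunov's theorem the limit of $Z_n$ is $N(0,3\tau^2/2)$.

*Example* 2. Condition 7 cannot be omitted, even for independent observations, for which Condition 6 is automatic. Let $s(z)=\min(1,|z|^3)$ for $z\ne0$, and $s(0)=1$. Given $X=z$, and writing $s=s(z)$, let

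$$Q=\begin{cases}1/s&\text{with probability }s^2/(1+s^2),\\ -s&\text{with probability }1/(1+s^2).\end{cases}$$

Then $E(Q\mid X)=0$ and $E(Q^2\mid X)=1$. Put $Y=\pm(1+Q)^{1/2}$, with an independent symmetric sign. The first four conditional moments of $Y$ are $0,1,0,2$, and $\xi_i=W(v_i)Q_i$.

The probability that some $i\le n$ has $W(v_i)>0$ and $Q_i>0$ is $O(nh_1^7)\to0$. Outside this event,

$$|Z_n|\le ch_1^3(nh_1)^{-1/2}\sum W(v_i)=O_p(n^{-1/5})$$

for a constant $c$. Hence $Z_n\to0$ in probability, although $\tau^2>0$.

## Appendix 1

### *Regularity conditions*

Write $\|U\|_r=(E|U|^r)^{1/r}$. The first five conditions restate those of Fan & Yao (1998).

*Condition* 1. Both $p(x)$ and $\sigma^2(x)$ are positive, and $E(Y^3\mid X=z)$ and $E(Y^4\mid X=z)$ are continuous at $z=x$. The second derivatives $\ddot m$ of $m$ and $\ddot\sigma^2$ of $\sigma^2$ are uniformly continuous near $x$.

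*Condition* 2. For some $0\le\delta<1$, the moment $E|Y|^{4(1+\delta)}$ is finite.

*Condition* 3. Both $K$ and $W$ are compactly supported symmetric probability densities, and $K$, $W$ and $p$ are Lipschitz.

*Condition* 4. Let $\mathcal F_i^j$ be generated by the observations with indices from $i$ to $j$. The coefficients of absolute regularity

$$\beta(j)=\sup_{i\ge1}E\Big\{\sup_{A\in\mathcal F_{i+j}^\infty}|\operatorname{pr}(A\mid\mathcal F_1^i)-\operatorname{pr}(A)|\Big\}$$

satisfy $\sum_j j^2\beta(j)^{\delta/(1+\delta)}<\infty$, where $0^0$ means 0.

*Condition* 5. Each bandwidth satisfies $h_k\to0$ and $\liminf nh_k^4>0$.

The remaining two conditions concern only the normal limit, and do not involve $\hat m$.

*Condition* 6. We have $\sup_{j\ge2}\|\xi_1\xi_j\|_{1+\delta}=o(h_1)$.

*Condition* 7. For every $\eta>0$, we have $h_1^{-1}E\{\xi_1^2\,1(\xi_1^2>\eta nh_1)\}\to0$.

*Remark* 2. After their equation (A2·4), Fan & Yao assert a bound equivalent to $E|\xi_1\xi_j|^{1+\delta}=O(h_1^2)$, and use it uniformly in $j$. Since $\delta<1$, it implies Condition 6. It holds for independent data. It also holds if $(X_1,X_j)$ has a density $p_j$ such that

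$$p_j(z,z')\,E\big[\{(1+Y_1^2)(1+Y_j^2)\}^{1+\delta}\mid X_1=z,X_j=z'\big]$$

is bounded near $(x,x)$, uniformly in $j$.

Condition 7 holds if $\varepsilon^4$ is uniformly integrable under the conditional laws given $X=z$, for $z$ near $x$; in particular it holds if $\varepsilon$ is independent of $X$. It is automatic when $\delta\ge1/3$. Indeed, $E|\xi_1|^{2+2\delta}\to0$ by dominated convergence, so the expression in Condition 7 is at most

$$h_1^{-1}(\eta nh_1)^{-\delta}E|\xi_1|^{2+2\delta}=o(h_1^{3\delta-1}).$$

The factor $j^2$ in Condition 4 is not used in our proofs.

## Appendix 2

### *Proofs*

Conditions 1–5 are in force throughout, $n$ is large, and $c$ denotes constants independent of $n$ and $t$. For vectors and matrices, $|\cdot|$ is the Euclidean norm of the entries. Rescaling a kernel together with its bandwidth changes neither the estimators nor the assertions, so we take both kernels to vanish outside $[-1,1]$. Put $J=[x-h_1,x+h_1]$ and $q=1+\delta<2$. By Condition 1, $E(e^4\mid X=z)$ is continuous at $x$, and hence bounded near $x$.

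*Variances of averages.* Let $U_1$ and $U_2$ be real or complex variables, measurable with respect to $\mathcal F_1^i$ and $\mathcal F_{i+j}^\infty$ respectively. Let $\mu$ be their joint law minus the product of their marginal laws, so that

$$\operatorname{cov}(U_1,U_2)\equiv E(U_1U_2)-E(U_1)E(U_2)=\int u_1u_2\,d\mu .$$

The measure $|\mu|$ has mass at most $2\beta(j)$, and is at most the sum of the joint and product laws. Hölder's inequality therefore gives

$$|\operatorname{cov}(U_1,U_2)|\le\{2\beta(j)\}^{\delta/q}\big(\|U_1U_2\|_q+\|U_1\|_q\|U_2\|_q\big). \tag{A2·1}$$

The last factor is at most $2\|U_1\|_{2q}\|U_2\|_{2q}$. Summing covariances, we obtain for any $f_i=f(X_i,Y_i)$

$$\Big\|n^{-1}\sum(f_i-Ef_i)\Big\|_2\le cn^{-1/2}\|f_1\|_{2q}. \tag{A2·2}$$

Call $\bar f=(nh)^{-1}\sum f_i$ a *local average* with bandwidth $h\le h_1+h_2$ if $|f_i|\le c(1+|e_i|)1(|X_i-t|\le h)$ for some $t\in J$. In that case $\|f_1\|_{2q}\le\|f_1\|_4\le ch^{1/4}$, so

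$$\|\bar f-E\bar f\|_2\le cn^{-1/2}h^{-3/4}. \tag{A2·3}$$

For $h=h_k$ the right side is $c\rho_k$.

*A norm on the window.* For a possibly random Lipschitz function $f$ on $J$, define

$$H(f)=|f(x)|+\Big(h_1\int_J|\dot f(t)|^2\,dt\Big)^{1/2}.$$

The Cauchy–Schwarz inequality and Fubini's theorem give

$$\sup_J|f|\le H(f),\qquad EH(f)\le\|f(x)\|_2+2h_1\sup_{t\in J}\|\dot f(t)\|_2. \tag{A2·4}$$

**Lemma 1.** *With probability tending to one,* $g=\hat m-m$ *is uniquely defined and Lipschitz on* $J$. *Moreover,* $H(g)=O_p(d_n)$.

*Proof.* For $t\in J$, put $u_i=(X_i-t)/h_2$ and $R_i=m(X_i)-m(t)-\dot m(t)(X_i-t)$, and let

$$S(t)=\frac1{nh_2}\sum K(u_i)\begin{pmatrix}1&u_i\\u_i&u_i^2\end{pmatrix},\qquad T(t)=\frac1{nh_2}\sum K(u_i)\begin{pmatrix}1\\u_i\end{pmatrix}(e_i+R_i).$$

The normal equations give $g=(1,0)S^{-1}T$ wherever $S$ is invertible.

Each function $L(u)=u^kK(u)$, for $k=0,1,2$, is Lipschitz. Fix a bounded Borel version of $\dot L$ vanishing outside $[-1,1]$, and note that $\int\dot L=0$. The operator $h_2\,d/dt$ takes $L(u_i)$ to $-\dot L(u_i)$ and takes $R_i$ to $-h_2\ddot m(t)(X_i-t)$. The latter, like $R_i$ itself, is bounded by $ch_2^2$ when $|u_i|\le1$. Thus the entries of $S$, $h_2\dot S$, $T$ and $h_2\dot T$ are all local averages with bandwidth $h_2$.

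Consider their means. Since $E(e_i\mid X_i)=0$, we have $|ET|+h_2|E\dot T|\le ch_2^2$. The entries of $ES(x)$ and $E\dot S(t)$ are respectively

$$\int L(u)p(x+h_2u)\,du,\qquad -\int\dot L(u)\,\frac{p(t+h_2u)-p(t)}{h_2}\,du .$$

Let $M=p(x)\operatorname{diag}\{1,\int u^2K(u)\,du\}$, which is invertible. As $p$ is Lipschitz and $\rho_2=o(h_2)$, inequality (A2·3) yields, for $t\in J$,

$$\|S(x)-M\|_2\le ch_2,\qquad\|\dot S(t)\|_2\le c,\qquad\|T(t)\|_2+h_2\|\dot T(t)\|_2\le c(h_2^2+\rho_2). \tag{A2·5}$$

By (A2·4), $H(S-M)=O_p(h_1+h_2)$ and $H(T)=O_p(d_n)$. In particular, with probability tending to one, $S$ is invertible and $|S^{-1}|\le c$ throughout $J$. On that event $g$ is Lipschitz, with

$$|g|\le c|T|,\qquad|\dot g|=|(1,0)S^{-1}(\dot T-\dot SS^{-1}T)|\le c(|\dot T|+|\dot S||T|) \tag{A2·6}$$

where the second bound holds almost everywhere. Hence $H(g)\le cH(T)\{1+H(S-M)\}=O_p(d_n)$. ∎

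*Proof of Theorem* 1(i) *and Corollary* 1. Let $A$ be the matrix $S(x)$ formed with $(W,h_1)$ in place of $(K,h_2)$. The first bound in (A2·5), applied to this pair, gives $A=p(x)\operatorname{diag}(1,\sigma_W^2)+O_p(h_1)$. The local linear weights at $x$ are therefore

$$w_i=\frac{W(v_i)}{nh_1}\,a\begin{pmatrix}1\\v_i\end{pmatrix},\qquad a=(1,0)A^{-1}=\big(p^{-1}(x),0\big)+O_p(h_1). \tag{A2·7}$$

They vanish unless $X_i\in J$, and they satisfy

$$\sum w_i=1,\qquad\sum w_iv_i=0,\qquad\sum w_iv_i^2=\sigma_W^2+o_p(1),\qquad\sum|w_i|=O_p(1).$$

Since $\hat r_i=\{e_i-g(X_i)\}^2$,

$$\hat\sigma^2(x)-\sigma^2(x)=I_1+I_2-2I_3+I_4, \tag{A2·8}$$

where

$$I_1=\sum w_i\{\sigma^2(X_i)-\sigma^2(x)\},\qquad I_2=\sum w_i\{e_i^2-\sigma^2(X_i)\},$$

$$I_3=\sum w_ie_ig(X_i),\qquad I_4=\sum w_ig^2(X_i).$$

(a) Taylor's formula and the properties of the weights give $I_1=\tfrac12h_1^2\sigma_W^2\ddot\sigma^2(x)+o_p(h_1^2)$.

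(b) We have $E(\xi_1\mid X_1)=0$ and $|\xi_1|\le c(1+Y_1^2)1(X_1\in J)$. Thus $\|\xi_1\|_{2q}\to0$, by Condition 2 and dominated convergence. By (A2·2),

$$(nh_1)^{-1}\sum(1,v_i)^\top\xi_i=o_p(n^{-1/2}h_1^{-1}).$$

Multiplying this vector by $a$ and using (A2·7), we find

$$I_2=(nh_1)^{-1/2}Z_n+o_p(n^{-1/2}).$$

The remainder is $o_p(h_1^2)$ by Condition 5.

(c) Put $x_0=x-h_1$ and

$$G(t)=\frac1{nh_1}\sum W(v_i)\begin{pmatrix}1\\v_i\end{pmatrix}e_i\,1(X_i\ge t).$$

The entries of $G(t)$ are centred local averages with bandwidth $h_1$, so $\|G(t)\|_2\le c\rho_1$ for every $t$. For $X_i\in J$ we have $g(X_i)=g(x_0)+\int_J\dot g(t)1(X_i\ge t)\,dt$. Consequently

$$I_3=a\Big\{g(x_0)G(x_0)+\int_J\dot g(t)G(t)\,dt\Big\}. \tag{A2·9}$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$|I_3|\le|a|\,H(g)\Big\{|G(x_0)|+\Big(h_1^{-1}\int_J|G(t)|^2\,dt\Big)^{1/2}\Big\}=O_p(d_n\rho_1).$$

(d) By (A2·4) and Lemma 1, $|I_4|\le H(g)^2\sum|w_i|=O_p(d_n^2)$.

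In view of (2·5), statements (a)–(d) prove Theorem 1(i). Statements (c) and (d), together with (2·1), prove Corollary 1. ∎

*Proof of Theorem* 1(ii). Fix a real $s$, and put

$$\zeta_k=\frac{\xi_k}{p(x)(nh_1)^{1/2}},\qquad z_k=\exp(\mathrm is\zeta_k),\qquad\phi=Ez_1,\qquad P_k=z_1\cdots z_k,\qquad P_0=1.$$

We have the two telescoping identities

$$EP_n-\phi^n=\sum_{k=1}^n\phi^{n-k}\operatorname{cov}(P_{k-1},z_k),\qquad P_{k-1}=1+\sum_{j<k}P_{j-1}(z_j-1).$$

Here $|\phi|\le1$, $|P_j|=1$ and $|z_j-1|\le|s\zeta_j|$. Therefore, by (A2·1) and Condition 4,

$$|EP_n-\phi^n|\le\sum_{j<k\le n}\big|\operatorname{cov}\{P_{j-1}(z_j-1),\,z_k-1\}\big|\le\frac{cs^2}{h_1}\Big(\sup_{j\ge2}\|\xi_1\xi_j\|_q+\|\xi_1\|_q^2\Big).$$

Since $E(\xi_1^2\mid X_1)\le c\,1(X_1\in J)$ and $q<2$, we have $\|\xi_1\|_q^2\le ch_1^{2/q}=o(h_1)$. With Condition 6, this shows that $EP_n-\phi^n\to0$. Thus $Z_n$ converges to $N(0,\tau^2)$ if and only if a sum of $n$ independent copies of $\zeta_1$ does.

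Now $E\zeta_1=0$ and, by continuity at $x$,

$$nE\zeta_1^2=p^{-2}(x)\int W^2(v)\,(\sigma^4\lambda^2p)(x+h_1v)\,dv\to\tau^2 .$$

For an array with independent, identically distributed rows having these two properties, the Lindeberg–Feller theorem (Kallenberg, 2002, Theorem 5.12) states that the row sums converge to $N(0,\tau^2)$ if and only if $nE\{\zeta_1^21(\zeta_1^2>\eta)\}\to0$ for every $\eta>0$. When $\tau=0$, both statements hold trivially. This criterion is Condition 7. ∎

## Appendix 3

### *Proof of Proposition* 1

We keep the notation of Appendix 2 and put $\bar e=(nh_1)^{-1}\sum W(v_i)e_i$, so that $\bar e=O_p(\rho_1)$. We first show, under Conditions 1–5, that for some nonrandom $\bar\theta_n$

$$\theta_n=\bar\theta_n+O_p(h_2^2)\,\bar e+o_p(n^{-1/2}). \tag{A3·1}$$

Condition 5 gives $\rho_k=O(n^{-5/16})$. Hence $\rho_1\rho_2$, $\rho_2^2$ and $h_k\rho_k$ are all $o(n^{-1/2})$. The term $I_2$ has been dealt with in (b).

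For $I_3$, bounds (A2·5) and (A2·6) give $g(x_0)=O_p(h_2^2+\rho_2)$ and $\int_J\dot g^2=O_p(h_1)$. By (A2·7) and (A2·9),

$$I_3=O_p(h_2^2)\,\bar e+O_p(\rho_1\rho_2+h_1\rho_1).$$

For $I_4$, let $\gamma=(ES)^{-1}ET$, with first component $\bar g$. The bounds on means in the proof of Lemma 1 give $|\gamma|+h_2|\dot\gamma|\le ch_2^2$ on $J$. Also $g-\bar g=(1,0)S^{-1}D$, where $D=T-S\gamma$, and the entries of $D$ and $h_2\dot D$ are centred local averages with bandwidth $h_2$.

Divide $J$ into $k=\lceil h_1/h_2\rceil$ intervals $J_r$ of equal length $2\ell$, so that $\tfrac12\min(h_1,h_2)\le\ell\le h_2$. For a fixed $t_r\in J_r$, inequality (A2·3) gives

$$E\sup_{J_r}|D|^2\le2E|D(t_r)|^2+4\ell\int_{J_r}E|\dot D|^2\le c\rho_2^2 .$$

By (A2·3) and Chebyshev's inequality, every $J_r$ contains at most $cn\ell$ design points, except on an event of probability $O(kn^{-1}\ell^{-3/2})=o(1)$. Thus, with probability tending to one, each $J_r$ carries total absolute weight at most $c/k$. It follows that

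$$\sum|w_i|\{g(X_i)-\bar g(X_i)\}^2=O_p(\rho_2^2).$$

By the Cauchy–Schwarz inequality, with $f=\sigma^2+\bar g^2$,

$$I_1+I_4=\sum w_if(X_i)-\sigma^2(x)+O_p(\rho_2^2+h_2^2\rho_2).$$

The function $f$ is nonrandom and $|f-f(x)|\le ch_1$ on $J$. Now $\sum w_if(X_i)=f(x)+aB$, where

$$B=(nh_1)^{-1}\sum W(v_i)(1,v_i)^\top\{f(X_i)-f(x)\}.$$

We have $EB=O(h_1)$, while (A2·3) gives $B-EB=O_p(h_1\rho_1)$ and $a=(1,0)(EA)^{-1}+O_p(\rho_1)$. So $aB$ is nonrandom up to $O_p(h_1\rho_1)$, which proves (A3·1).

By (A3·1), $\theta_n-\bar\theta_n=o_p(h_1^2+h_2^2)$. The nonrandom sequence $\bar\theta_n$ therefore satisfies (2·4) with $o$ in place of $o_p$.

If $h_2^8=o(h_1)$, then $h_2^2\rho_1=o\{(nh_1)^{-1/2}\}$. If instead Condition 6 holds for $W(v_i)e_i$, then (A2·1), with $\|W(v_1)e_1\|_q^2\le ch_1^{2/q}$, gives $E\bar e^2=O\{(nh_1)^{-1}\}$. In either case $(nh_1)^{1/2}(\theta_n-\bar\theta_n)\to0$ in probability, and the proposition follows from Theorem 1. ∎
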